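# Sharp convergence exponents of the kernel regression estimator for associated and truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel regression estimator for a bounded, randomly left truncated response when the underlying sequence is stationary and associated. The regression function and the design density are twice differentiable, pairs of covariates have bounded densities, and the probability of being observed is bounded away from zero. Suppose that the covariances are $O(s^{-a})$ for some $a>0$ and that the kernel satisfies a mild Fourier condition. We bound the almost sure uniform error on a compact set by the rate of the independent case plus two explicit terms, the latter up to an arbitrarily small power of $n$. Examples show that the exponents of both terms are sharp. With the usual bandwidth in dimension $d$, the rate $(\log n/n)^{2/(d+4)}$ therefore holds if $a>\max(2+2/d,\,1+d/2)$ and can fail below this value. Under geometric decay, association adds no term for any small bandwidth with $nh^d\ge\log n$.

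**Keywords:** association; kernel estimator; nonparametric regression; polynomial covariance decay; random left truncation; uniform rate of convergence

## 1. Introduction

Consider a real response $Y$ with distribution function (df) $F$ and a covariate $X\in\mathbb R^d$ with density $v$. The target is the regression function
$$m(x)=\mathbb E(Y\mid X=x).$$
Under random left truncation, a pair $(X,Y)$ is recorded only when $Y$ is at least as large as an independent variable $T$ with df $G$. Small responses are then under-represented (Woodroofe 1985).

For independent data, Ould Saïd and Lemdani (2006) corrected the Nadaraya–Watson estimator by weights built on the Lynden-Bell (1971) estimator of $G$. Liang, Li, and Qi (2009) obtained uniform rates for the resulting estimator $\hat m_n$ under strong mixing.

We work with association (Esary, Proschan, and Walkup 1967). A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Such sequences need not be mixing, and their dependence is measured by ordinary covariances. For complete data, uniform rates of density estimators were given by Masry (2002) and Douge (2007) under association, and by Ragache and Wintenberger (2006) under related conditions.

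The closest work is that of Guessoum and Hamrani (2017). For associated and truncated data with geometrically decaying covariances, and for $nh_n^d/\log^5n\to\infty$, their Theorem 3.3 gives, on a compact set $D$,
$$\sup_{x\in D}|\hat m_n(x)-m(x)|=O\Big\{\sqrt{\frac{\log n}{nh_n^d}}\vee\Big(\frac{\log\log n}{n}\Big)^{\theta}\vee h_n^2\Big\}\quad\text{a.s.}\tag{1}$$
Here $\theta<1/2$ depends on the decay. The middle term comes from a bound of Guessoum et al. (2012) on the Lynden-Bell estimator and is interpreted as the effect of association. Guessoum and Tatachak (2020) later treated hazard rates for such data.

We determine the actual effect of association. Under geometric decay there is none. Under decay of order $s^{-a}$, for kernels satisfying (K3) below, its worst-case size is
$$\big(nh^{(2d+2)/a}\big)^{-(a\wedge1)/2}+n^{-a/(a+1)}h^{-d},$$
up to an arbitrarily small power of $n$, whenever this quantity vanishes at a polynomial rate. Every $a>0$ is allowed, so the covariances need not be summable. We know of no published uniform bound with these exponents, even for complete data.

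Section 2 describes the model and Section 3 states the upper bounds. Section 4 shows that they are sharp. All proofs are in the appendix.

## 2. Model and estimators

Let $Z_j=(X_j^\circ,Y_j^\circ)$, $j\ge1$, be a strictly stationary sequence of square integrable copies of $(X,Y)$ whose coordinates form an associated family. The response is bounded and $F$ is continuous, with support endpoints $a_F<b_F$. Let $T_j^\circ$ be i.i.d. with continuous df $G$ and independent of $(Z_j)$. As in Guessoum and Hamrani (2017), we suppose throughout that
$$g_0:=G(a_F)>0 .$$

Put $\delta_j=\mathbb I\{T_j^\circ\le Y_j^\circ\}$. The observations $(X_i,Y_i,T_i)$, $i\le n$, are the first $n$ triplets with $\delta_j=1$, and $N_n$ is the original index of the last one. Since $\delta_j\ge\mathbb I\{T_j^\circ\le a_F\}$, almost surely
$$n\le N_n\le2n/g_0\quad\text{for large }n.\tag{2}$$

The Lynden-Bell estimator of $G$ is
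$$G_n(t)=\prod_{i\le n:\,T_i>t}\Big(1-\frac1{R_n(T_i)}\Big),\qquad R_n(t)=\#\{i\le n:T_i\le t\le Y_i\}.$$
For a kernel $K$, a point $x$, a bandwidth $h$ and a function $\varphi$, define
$$\hat S_n(\varphi)=\sum_{i=1}^n\frac{\varphi(Y_i)}{G_n(Y_i)}K\Big(\frac{x-X_i}h\Big),\qquad S_N(\varphi)=\sum_{j=1}^N\varphi(Y_j^\circ)K\Big(\frac{x-X_j^\circ}h\Big).$$
Terms with $G_n(Y_i)=0$ are omitted. With $0/0=0$, the estimator in (1) is
$$\hat m_{n,h}(x)=\hat S_n(\mathrm{id})/\hat S_n(1).$$
The estimate of $\mathbb P(Y\ge T)$ in its usual definition cancels in this ratio.

## 3. Assumptions and main results

We write $|\cdot|$ for the maximum norm and set $\psi=mv$. Let $D$ be compact and let $\mathcal U\supset D$ be open. Fix $h_0\in(0,1/16]$ such that $\mathcal U$ contains all points within distance $16h_0$ of $D$, and put
$$\mathcal H_n=\big[(\log n/n)^{1/d},\,h_0\big],\qquad\rho(s)=\sum_{k,l=1}^{d+1}\operatorname{cov}(Z_{1,k},Z_{1+s,l}).$$
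The results use the following conditions.

- **(K1)** $K$ is a Hölder continuous probability density vanishing outside $[-1,1]^d$.
- **(K2)** $\int zK(z)\,dz=0$.
- **(K3)** The Fourier transform of $K$ satisfies $|\hat K(\xi)|\le C\prod_{i=1}^d(1+|\xi_i|)^{-2}$.
- **(D1)** $v$ and $\psi$ are bounded on $\mathcal U$, with bounded first and second derivatives there, and $\inf_Dv>0$.
- **(D2)** The pairs $(X_1^\circ,X_{1+s}^\circ)$, $s\ge1$, have uniformly bounded densities on $\mathcal U\times\mathcal U$.
- **(R1)** $\rho(s)\le Ce^{-\gamma s}$ for some $\gamma>0$.
- **(R2)** $\rho(s)\le Cs^{-a}$ for some $a>0$.

**Remark 3.1.** Conditions (K1), (K2), (D1), (D2) and (R1) correspond to assumptions made for (1). We state them on a neighbourhood of $D$ because the kernel windows leave $D$. Condition (K3) is needed only with (R2). It holds for products of triangular, Epanechnikov or biweight kernels, and for every compactly supported $C^{2d}$ kernel.

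Under (R2), define $\Delta=\Delta_1+\Delta_2$ by
$$\Delta_1(n,h)=\big(nh^{(2d+2)/a}\big)^{-(a\wedge1)/2},\qquad\Delta_2(n,h)=n^{-a/(a+1)}h^{-d}.$$

The first theorem reduces the problem to complete data. It requires no rate of decay. Let $\nu_N(x,h)=\#\{j\le N:|X_j^\circ-x|\le h\}$.

**Theorem 3.1.** *Assume (K1) and $\rho(s)\to0$, and let $\varphi$ be bounded on $[a_F,b_F]$. Almost surely, for all large $n$, the number $c_n=G_n(a_F)/g_0$ is positive and*
$$|c_n\hat S_n(\varphi)-S_{N_n}(\varphi)|\le C\sqrt{(1+\nu_{N_n}(x,h))\log n}\qquad\text{for all }x\in D,\ h\in\mathcal H_n .$$

The second theorem controls the complete-data sums.

**Theorem 3.2.** *Assume (K1) and (D2). Let $v$ be bounded on $\mathcal U$ and let $\varphi$ be Lipschitz on $[a_F,b_F]$. Each of the following holds almost surely, for all large $N$ and all $h\in[(\log N/N)^{1/d},2h_0]$.*

*(i) Under (R1),*
$$\sup_{x\in D}\frac{|S_N(\varphi)-\mathbb ES_N(\varphi)|}{Nh^d}\le C\Big\{\sqrt{\frac{\log N}{Nh^d}}+\frac{\log N}{\sqrt N}\Big\}.$$

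*(ii) Under (R2) and (K3), for any fixed $\eta>0$, and provided that $\Delta(N,h)\le1$,*
$$\sup_{x\in D}\frac{|S_N(\varphi)-\mathbb ES_N(\varphi)|}{Nh^d}\le C\Big\{\sqrt{\frac{\log N}{Nh^d}}+N^\eta\Delta(N,h)\Big\}.$$

Together they give the main result.

**Theorem 3.3.** *Assume (K1), (K2), (D1) and (D2). Each of the following holds almost surely, for all large $n$ and simultaneously for all $h\in\mathcal H_n$.*

*(i) Under (R1),*
$$\sup_{x\in D}|\hat m_{n,h}(x)-m(x)|\le C\Big\{\sqrt{\frac{\log n}{nh^d}}+h^2\Big\}.$$

*(ii) Under (R2) and (K3), for any fixed $\eta>0$,*
$$\sup_{x\in D}|\hat m_{n,h}(x)-m(x)|\le C\Big\{\sqrt{\frac{\log n}{nh^d}}+h^2+n^\eta\Delta(n,h)\Big\}.$$

**Remark 3.2.** Part (i) removes the middle term of (1) and replaces $nh^d/\log^5n\to\infty$ by $nh^d\ge\log n$. The remaining terms are those of independent complete data. As in Einmahl and Mason (2005), uniformity in $h$ covers data-driven bandwidths. Part (ii) treats sequences to which (1) does not apply.

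**Remark 3.3.** Guessoum and Hamrani (2017) treat the observed sequence as associated too. We do not use this property, since the selection of indices depends on the responses. If stationarity, association, (D2) and the covariance condition are imposed on the observed sequence instead, Theorem 3.3 remains true for Lipschitz $G$, which is their setting. See the end of its proof.

## 4. Sharpness study

Both parts of $\Delta$ are needed. We show this by explicit models rather than by simulation.

**Theorem 4.1.** *Let $a>0$ and $D=[1/3,2/3]^d$, and let $K$ satisfy (K1)–(K3). Let $h_n\to0$ be deterministic with $\Delta(n,h_n)=O(n^{-\eta_0})$ for some $\eta_0>0$, and let $\varepsilon_n\downarrow0$. For each $i\in\{1,2\}$ there is a model as in Section 2, satisfying (D1), (D2) and (R2), in which with positive probability*
$$\limsup_{n\to\infty}\frac{\sup_{x\in D}|\hat m_{n,h_n}(x)-m(x)|}{\varepsilon_n\Delta_i(n,h_n)}=\infty .$$

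In both models $\mathcal U=(1/4,3/4)^d$, $Y\ge0$ and $T$ is uniform on $[-1,0]$. No observation is lost, so the error is due to dependence alone, and we drop the superscript $\circ$. We fix a small $\lambda>0$ and a rapidly increasing sequence $(n_k)$, and abbreviate $h_{n_k}$ to $h_k$. All the uniform and discrete variables introduced below are independent.

### 4.1. A slow local distortion

Put $\ell_k=h_k^{-(2d+2)/a}$ if $a>1$ and $\ell_k=n_k$ if $a\le1$. Let $b_k=k^{-1}h_k^{-d-1}\ell_k^{-a/2}$.

1. For $i\in\mathbb Z$, let $\omega_{k,i}$ equal $1$ or $-1$ with probability $1/(2\ell_k)$ each, and $0$ otherwise. Let $\zeta_{k,j}$ be the last nonzero $\omega_{k,i}$ with $i\le j$.
2. Take $Y_j$ uniform on $[0,1]$ and $\xi_j$ uniform on $[-2,2]^d$. Define $W_j\in\mathbb R^d$ by $W_{j,r}=\xi_{j,r}+\sum_{l}\xi_{j,l}+Y_j$.
3. Choose disjoint cubes $\{|u-x_k|\le3h_k\}$ in $D$ and a nonzero $C^\infty$ function $g\ge0$ vanishing outside $[-1,1]^d$. With $e_1=(1,0,\dots,0)$, define $X_j$ by
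$$X_j-Y_j\Gamma_j(X_j)e_1=W_j,\qquad\Gamma_j(u)=\lambda\sum_kb_kh_k\zeta_{k,j}\,g\Big(\frac{u-x_k}{h_k}\Big).\tag{3}$$

This model attains $\Delta_1$.

### 4.2. A rare cluster

Now put $\ell_k=\lfloor k^{-2}n_k^{1/(a+1)}\rfloor$.

1. For $i\in\mathbb Z$, let $\omega_{k,i}$ be Bernoulli with mean $1/n_k$. Call $(k,i)$ active at time $j$ if $\omega_{k,i}=1$ and $i<j\le i+\ell_k$. Let $A_j$ be the number of pairs active at $j$.
2. Take $\xi_j$ and $W_{k,i}$ uniform on $[0,1]^d$, $V_{k,i,j}$ uniform on $[-\lambda,\lambda]^d$, and $Y_j'$ uniform on $[0,1]$.
3. Let $X_j$ be the coordinatewise maximum of $\xi_j$ and of the vectors $W_{k,i}+h_kV_{k,i,j}$ with $(k,i)$ active at $j$. Set $Y_j=Y_j'+\mathbb I\{A_j\ge1\}$.

This model attains $\Delta_2$.

### 4.3. The critical decay

For independent complete data the optimal uniform rate is $(\log n/n)^{2/(d+4)}$ (Stone 1982). Set
$$a_d=\max\{2+2/d,\ 1+d/2\}.$$

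**Corollary 4.1.** *Assume (K1)–(K3), (D1), (D2) and (R2), and take $h_n=(\log n/n)^{1/(d+4)}$. If $a>a_d$, then*
$$\sup_{x\in D}|\hat m_{n,h_n}(x)-m(x)|=O\big((\log n/n)^{2/(d+4)}\big)\quad\text{a.s.}$$
*For every $a<a_d$, this conclusion fails in some model satisfying the same assumptions.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_d$ | 4 | 3 | 8/3 | 3 | 7/2 | 4 |

Slow distortions determine the threshold for $d\le3$, and rare clusters determine it for $d\ge4$.

## 5. Conclusion

When $G(a_F)>0$, estimating the truncation weights costs no more than the usual stochastic error. Association acts through the complete-data sums, and its two contributions have the exponents of $\Delta_1$ and $\Delta_2$. We have not settled the case $a=a_d$, the exact factor that should replace $n^\eta$, or whether (K3) can be weakened. The lower bounds concern $\hat m_{n,h}$ and do not exclude better rates for other estimators.

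## Appendix 1. Proofs

The positive constants $C,c$ may change from line to line. They never depend on sample sizes, locations or bandwidths. Functions of $y\in[a_F,b_F]$ are extended by constants outside this interval.

We use Bernstein's inequality in the following form. A sum of independent centred variables bounded by $b$, with total variance at most $\sigma^2$, exceeds $C(\sigma\sqrt t+bt)$ in absolute value with probability at most $2e^{-t}$.

**Lemma A.1** (Bulinski and Shashkin 2007, Chapter 1, Theorem 5.3). *Let $\xi,\xi'$ be finite subvectors of an associated, square integrable family. If $f,f'$ are bounded real functions with coordinatewise Lipschitz constants $\mathrm{Lip}_i$, then*
$$|\operatorname{cov}(f(\xi),f'(\xi'))|\le\sum_{i,j}\mathrm{Lip}_i(f)\,\mathrm{Lip}_j(f')\operatorname{cov}(\xi_i,\xi_j').$$

The next lemma follows the characteristic function method of Newman (1980). Averaging over random signs makes its remainder independent of the number of functions.

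**Lemma A.2.** *Let $B_1,B_2,\dots$ be successive blocks in an integer interval $I$, at mutual distance at least $L$. Let $(f_q)$ be a finite family of bounded functions such that*
$$\sum_q|f_q(z)-f_q(z')|\le\Lambda|z-z'|$$
*whenever $z,z'$ differ in one coordinate. Let $U_{k,q}$ be a 1-Lipschitz function of $\sum_{j\in B_k}f_q(Z_j)$. Put $\mathcal S_q=\sum_k(U_{k,q}-\mathbb EU_{k,q})$, and let $\mathcal S_q^*$ be a sum of independent copies of these summands. Then, for $t>0$,*
$$\sum_q\mathbb P(|\mathcal S_q|\ge2t)\le\sum_q\mathbb P(|\mathcal S_q^*|>t)+\frac{C\Lambda^2|I|}{t^2}\sum_{L\le s\le|I|}\rho(s).$$

**Proof.** For real $\lambda$, put $P_{k,q}=\exp(\mathrm i\lambda\sum_{l<k}U_{l,q})$ and $Q_{k,q}=\exp(\mathrm i\lambda U_{k,q})$. With covariance extended bilinearly, telescoping gives
$$|\mathbb Ee^{\mathrm i\lambda\mathcal S_q}-\mathbb Ee^{\mathrm i\lambda\mathcal S_q^*}|\le\sum_k|\operatorname{cov}(P_{k,q},Q_{k,q})| .$$
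Fix $k$. For suitable numbers $z_q$ of modulus one and independent symmetric signs $\epsilon_q$,
$$\sum_q|\operatorname{cov}(P_{k,q},Q_{k,q})|=\mathbb E_\epsilon\operatorname{cov}\Big(\sum_q\epsilon_qz_qP_{k,q},\ \sum_q\epsilon_qQ_{k,q}\Big).$$
For every choice of signs, both sums are $|\lambda|\Lambda$-Lipschitz in each coordinate of each $Z_j$. Apply Lemma A.1 to their real and imaginary parts and sum over $k$. This gives
$$\sum_q|\mathbb Ee^{\mathrm i\lambda\mathcal S_q}-\mathbb Ee^{\mathrm i\lambda\mathcal S_q^*}|\le4\lambda^2\Lambda^2|I|\sum_{L\le s\le|I|}\rho(s).\tag{A1}$$

Fix a $C^\infty$ function $\Psi$ with $\mathbb I_{[-1,1]}\le\Psi\le\mathbb I_{(-2,2)}$. Then
$$\mathbb P(|\mathcal S_q|\ge2t)-\mathbb P(|\mathcal S_q^*|>t)\le\mathbb E\Psi(\mathcal S_q^*/t)-\mathbb E\Psi(\mathcal S_q/t).$$
Sum over $q$ and use Fourier inversion, (A1) with $\lambda=\xi/t$, and $\int\xi^2|\hat\Psi(\xi)|\,d\xi<\infty$. ∎

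For the next two lemmas, $M$ is a large power of 2, all intervals lie in $\{1,\dots,M\}$, and $1/M\le w\le4h_0$. Put
$$u(L)=\sum_{L\le s\le M}\rho(s),\qquad\mathcal N(L,r)=\max_{|I|\le L}\ \sup_{x\in D}\#\{j\in I:|X_j^\circ-x|\le r\}.$$
Let $\mathcal Q_w=\{q\in\mathbb Z^d:\operatorname{dist}(wq,D)\le w\}$, a set of at most $CM^d$ points. A *$w$-family with constant $\Lambda$* is a family $(f_q)_{q\in\mathcal Q_w}$ of real functions that are $\Lambda$-Lipschitz in each coordinate and satisfy $|f_q(x,y)|\le\mathbb I\{|x-wq|\le3w\}$. An example with $\Lambda=1/w$ is
$$\chi_q(x)=\min\{1,(3-|x/w-q|)_+\}.$$

**Lemma A.3.** *Assume (D2) and that $v$ is bounded on $\mathcal U$. Take a $w$-family with constant $\Lambda$, an integer $L\ge1$ and $b\ge1$. There is a random variable $\Xi\ge0$ with*
$$\mathbb E\,\Xi\le C\big(1+\Lambda\sqrt{Mu(L)}\big)\log^2M$$
*such that, on the event $\{\mathcal N(L,4w)\le b\}$, for every $q$ and every interval $I$,*
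$$\Big|\sum_{j\in I}\big(f_q(Z_j)-\mathbb Ef_q(Z_j)\big)\Big|\le C\Big\{\sqrt{|I|w^d(1+Lw^d)\log M}+b\log^2M\Big\}+\Xi .$$
*The constant $C$ does not depend on the family, $L$ or $b$.*

**Proof.** First let $I$ be a dyadic interval. Cut it into blocks $B_k$ of length $L$, the last one possibly shorter, and put $V_{k,q}=\sum_{j\in B_k}f_q(Z_j)$. The density bounds give
$$\sum_k\mathbb EV_{k,q}^2\le\sigma_I^2:=C|I|w^d(1+Lw^d).$$
Let $U_{k,q}$ be $V_{k,q}$ clipped to $[-b_I,b_I]$, where $b_I=\max(b,\sigma_I/\sqrt{\log M})$. On the stated event $U_{k,q}=V_{k,q}$. Moreover,
$$\sum_k|\mathbb EV_{k,q}-\mathbb EU_{k,q}|\le\sigma_I^2/b_I\le\sigma_I\sqrt{\log M}.\tag{A2}$$

Form $\mathcal S_q$ from the odd blocks only, or from the even blocks only. By Bernstein's inequality,
$$\mathbb P(|\mathcal S_q^*|>s_I)\le2M^{-d-4},\qquad s_I=C\big(\sigma_I\sqrt{\log M}+b\log M\big).$$
At each point at most $7^d$ of the $f_q$ are nonzero. Lemma A.2 therefore applies with constant $2\cdot7^d\Lambda$, and gives
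$$\sum_q\mathbb P(|\mathcal S_q|\ge2s_I+2t)\le CM^{-4}+C\Lambda^2|I|u(L)t^{-2}.$$

Let $\Xi_0\le2M$ be the maximum of $(|\mathcal S_q|-2s_I)_+$ over $q$, both parities and all dyadic $I$. There are fewer than $2M$ dyadic intervals, with total length $M(1+\log_2M)$. Hence
$$\mathbb P(\Xi_0\ge2t)\le CM^{-3}+C\Lambda^2Mu(L)t^{-2}\log M .$$
Integrating the minimum of this bound and 1 gives $\mathbb E\,\Xi_0\le C(1+\Lambda\sqrt{Mu(L)\log M})$.

An arbitrary interval is a disjoint union of dyadic intervals, at most two of each length. Add their bounds and the corrections (A2), noting that the $\sigma_I$ decrease geometrically with the length. The claim follows with $\Xi=4(1+\log_2M)\Xi_0$. ∎

The trivial choice $b=L$ would lose a power of $M$. We obtain a better one by induction from coarse to fine spatial scales.

**Lemma A.4.** *Add to the assumptions of Lemma A.3 that (R2) holds with $a>1$ and that $\Delta(M,w)\le1$. Fix $\eta\in(0,1)$ and put*
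$$\tau=M^{1+\eta}w^d\Delta(M,w),\qquad L=\lceil w^{-(2d+2)/a}\rceil .$$
*Then $\mathbb P\{\mathcal N(L,4w)>\tau(\log M)^C\}\le CM^{-\eta/2}$ for large $M$.*

**Proof.** We first show that
$$\big(Ms^{d(a-1)-2}\big)^{1/(a+1)}\le M^{-\eta}\tau\qquad(w\le s\le1).\tag{A3}$$
The left side is monotone in $s$. At $s=1$ it equals $Mw^d\Delta_2(M,w)$. At $s=w$ it equals $Mw^d\Delta_1(M,w)^{2a/(a+1)}$, which is at most $Mw^d\Delta_1(M,w)$. This proves (A3). In particular $M^{-\eta}\tau\ge1$.

Put $\kappa=M^{\eta/(4d)}$, $w_r=\kappa^{-r}$ and $L_r=\lceil\tau w_r^{-d}\rceil$. Let $r^*$ be the largest $r\ge0$ with $w_r\ge4w$, so that $r^*\le4d/\eta$. Consider the events
$$E_r=\{\mathcal N(L_r,w_r)\le\tau(\log M)^{3r+1}\}.$$
The event $E_0$ is certain, since $L_0\le2\tau$.

For $r<r^*$, apply Lemma A.3 to the $w_{r+1}$-family $(\chi_q)$, with block length $L_r$ and $b=\tau(\log M)^{3r+1}$. For large $M$ we have $4w_{r+1}\le w_r$, so its conclusion holds on $E_r$. The indicator of any cube of radius $w_{r+1}$ centred in $D$ is dominated by some $\chi_q$. Also $\mathbb E\chi_q(X)\le Cw_{r+1}^d$ and $L_rw_{r+1}^d\le L_{r+1}w_{r+1}^d\le2\tau$. Thus, on $E_r$,
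$$\mathcal N(L_{r+1},w_{r+1})\le C\tau(\log M)^{3r+3}+\Xi .$$
Since $u(L_r)\le CL_r^{1-a}$, (A3) gives
$$\mathbb E\,\Xi\le C\Big(1+\kappa\sqrt{M\tau^{1-a}w_r^{d(a-1)-2}}\Big)\log^2M\le C\kappa\tau M^{-\eta}\log^2M .$$
Therefore $\mathbb P(E_r\setminus E_{r+1})\le\mathbb P(\Xi>\tau)\le CM^{-\eta/2}$. As $r^*$ is bounded, $\mathbb P(E_{r^*}^c)\le CM^{-\eta/2}$.

Finally, $L\le2M\Delta_1(M,w)^2\le2M\Delta(M,w)$ and $w_{r^*}<4\kappa w$. Hence $L/L_{r^*}\le2(4\kappa)^dM^{-\eta}\le1$ for large $M$, and $\mathcal N(L,4w)\le\mathcal N(L_{r^*},w_{r^*})$. ∎

**Lemma A.5.** *Assume $\rho(s)\to0$ and put $J_n(t)=\#\{i\le n:Y_i\ge t\}$. Almost surely, for large $n$, we have $c_n>0$ and*
$$\Big|\frac{c_n}{G_n(Y_i)}-\frac1{G(Y_i)}\Big|\le C\sqrt{\frac{\log n}{J_n(Y_i)}}\qquad(i\le n).$$

**Proof.** For $t<b_F$, Lemma A.1 shows that the averages of $(Y_j^\circ-t)_+$ converge in probability to a positive limit. So almost surely infinitely many $Y_j^\circ$ exceed $t$, and infinitely many of these have $T_j^\circ\le a_F$.

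Now condition on all $Z_j$ and $\delta_j$. The observed $T_i$ are then independent, with dfs $G(\cdot\wedge Y_i)/G(Y_i)$. Such conditioning is also used to bound risk sets in arXiv:2612.25835.

*Positivity.* Fix $t\in(a_F,b_F)$. Let $M_i$ be the maximum of $t$ and of those $Y_l$ with $l<i$ and $T_l\le a_F$. Given $T_1,\dots,T_{i-1}$, the probability of $\{T_i>M_i\}$ is $(G(Y_i)-G(M_i))_+/G(Y_i)$. This equals $g_0^{-1}$ times the conditional mean of $G(M_{i+1})-G(M_i)$. By telescoping,
$$\mathbb P(T_i>M_i\text{ for some }i)\le(G(b_F)-G(t))/g_0 .$$
Outside this event, every $T_i>t$ has $R_n(T_i)\ge2$ for all $n\ge i$. By the first paragraph, also $R_n\ge2$ on $(a_F,t]$ for large $n$. Then $G_n(a_F)>0$. Letting $t\uparrow b_F$ proves the first assertion.

*The bound.* Fix $t\in\{Y_1,\dots,Y_n\}$ and put $q=g_0J_n(t)$. Both weights lie in $[0,1/g_0]$, so we may suppose $q\ge32\log n$. By Chernoff's inequality, with probability at least $1-n^{-4}$ there are at least $q/2$ indices with $T_i\le a_F$ and $Y_i\ge t$. In that case
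$$R_n\ge q/2\quad\text{on }(a_F,t].\tag{A4}$$

In reversed time, the counting process of the $T_i$ has compensator $R_n\,dG/G$, as in Keiding and Gill (1990). For bounded predictable $H$ supported in $(a_F,t]$, its exponential supermartingale (Brémaud 1981, Chapter VI) gives
$$\mathbb E\exp\Big\{\sum_{i\le n}H(T_i)-\int(e^H-1)R_n\frac{dG}G\Big\}\le1.\tag{A5}$$
Take $H=-\log(1-1/R_n)$ on the part of $(a_F,t]$ where $R_n\ge q/2$, and $H=0$ elsewhere. On that part,
$$0\le H\le4/q,\qquad H^2R_n\le8/q,\qquad|HR_n-1|\le2/q .$$
Also $\int_{a_F}^tdG/G\le\log(1/g_0)$. Apply (A5) to $\pm\sqrt{q\log n}\,H$ and use $e^x-1-x\le x^2$ for $|x|\le1$. Markov's inequality yields
$$\Big|\sum_{i\le n}H(T_i)-\int HR_n\frac{dG}G\Big|\le C\sqrt{\frac{\log n}q}$$
with probability at least $1-2n^{-4}$.

Under (A4), the integral differs from $\log(G(t)/g_0)$ by at most $C/q$, and $c_n/G_n(t)=g_0^{-1}\exp(-\sum_iH(T_i))$ when $c_n>0$. The bound at $t$ follows because $e^{-x}$ is 1-Lipschitz on $[0,\infty)$. Sum the exceptional probabilities over $t$ and $n$, and apply the Borel–Cantelli lemma. ∎

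**Proof of Theorem 3.1.** For any set $E$ of observed indices,
$$\sum_{i\in E}J_n(Y_i)^{-1/2}\le\sum_{r\le|E|}r^{-1/2}\le2\sqrt{|E|}.$$
By Lemma A.5, replacing $c_n/G_n(Y_i)$ by $1/G(Y_i)$ thus changes $c_n\hat S_n(\varphi)$ by at most $C\sqrt{\nu_{N_n}\log n}$. The new sum differs from $S_N(\varphi)$, with $N=N_n$, by
$$\sum_{j\le N}\varphi(Y_j^\circ)K\Big(\frac{x-X_j^\circ}h\Big)\Big(\frac{\delta_j}{G(Y_j^\circ)}-1\Big).\tag{A6}$$

For deterministic $N$, and given $(Z_j)$, these terms are independent and centred. By (K1), there is a grid in $D\times[1/N,h_0]$, of size polynomial in $N$, whose kernel functions approximate all the others uniformly to within $1/N$. Apply Hoeffding's inequality on this grid and then the Borel–Cantelli lemma. Almost surely, for all large $N$, (A6) is at most $C\{\log N\sum_jK^2((x-X_j^\circ)/h)\}^{1/2}$ in absolute value at every grid point. It is therefore at most $C\sqrt{(1+\nu_N(x,h))\log N}$ at every $(x,h)$. Now use (2). ∎

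**Proof of Theorem 3.2.** *(i)* Use a polynomial grid as above, and mollify $K$ to within $1/N$. It then suffices to treat one function $f$ with $|f(x',y)|\le\mathbb I\{|x'-x|\le2h\}$ and Lipschitz constant at most $N^C$, provided that the exceptional probability is $O(N^{-p})$ for any prescribed integer $p$.

Take blocks of length $L=\lceil C_p\log N\rceil$ and separate the two parities. By (R1), the remainder in Lemma A.2 is $O(N^{-p})$ for $t\ge1$ if $C_p$ is large. We may therefore suppose that the blocks are independent. Bernstein's inequality bounds their centred sum by
$$C\Big\{\sqrt{Nh^d(1+Lh^d)\log N}+L\log N\Big\}$$
with the required probability. This is enough when $Nh^d\ge\log^3N$.

Suppose that $\log N\le Nh^d<\log^3N$. Call a block crowded if at least two of its covariates lie within $2h$ of $x$. By (D2), the expected number of crowded blocks is at most $CNLh^{2d}\le N^{-1/2}$. By independence, there are $2p$ or more with probability at most $N^{-p}$. Apart from this event, their contribution is $O(\log N)$, and so is its mean.

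The block sums multiplied by the indicators of not being crowded are independent and bounded by 1. Their total variance is at most $CNh^d$. Bernstein's inequality bounds their centred sum by $C\sqrt{Nh^d\log N}$. Since $\log N\le\sqrt{Nh^d\log N}$, this proves (i).

*(ii)* We may take $\eta<1$. Choose integer powers $M,w$ of 2 with $M/2<N\le M$ and $w/2<h\le w$. Then $\Delta(M,w)\le\Delta(N,h)\le1$. Define $\tau$ as in Lemma A.4.

Given $x\in D$, take $q\in\mathcal Q_w$ with $|x-wq|\le w$. The function $x'\mapsto K((x-x')/h)$ is supported where $\chi_q=1$. Expanding it in a Fourier series on the cube $|x'-wq|\le\pi w$ gives, for all $x'$,
$$K\Big(\frac{x-x'}h\Big)=\sum_{k\in\mathbb Z^d}\beta_k(x,h)\,\chi_q(x')e^{\mathrm ik\cdot x'/w}.$$
By (K3), $|\beta_k(x,h)|\le Cp_k$, where $p_k=\prod_i(1+|k_i|)^{-2}$. These numbers satisfy
$$\sum_kp_k<\infty,\qquad\sum_{|k|>M}p_k\le\frac CM,\qquad\sum_{|k|\le M}(1+|k|)p_k\le C\log M .$$

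Up to a fixed factor, the real and imaginary parts of $\chi_q(x')e^{\mathrm ik\cdot x'/w}\varphi(y)$ are $w$-families with constant $C(1+|k|)/w$. Apply Lemma A.3 to each of them for $|k|\le M$, and sum with weights $p_k$. On $\{\mathcal N(L,4w)\le b\}$ we obtain, simultaneously for all $x,h,N$ attached to $(M,w)$,
$$|S_N(\varphi)-\mathbb ES_N(\varphi)|\le C\Big\{\sqrt{Mw^d(1+Lw^d)\log M}+b\log^2M+\Xi'\Big\},\tag{A7}$$
where $\mathbb E\,\Xi'\le C(1+w^{-1}\sqrt{Mu(L)})\log^3M$.

If $a>1$, take $L$ and $b=\tau(\log M)^C$ from Lemma A.4. Then
$$w^{-2}Mu(L)+MLw^{2d}\le C\big(Mw^d\Delta_1(M,w)\big)^2 .$$
If $a\le1$, take $L=b=1$. The event is then certain, and
$$w^{-2}Mu(1)\le Cw^{-2}M^{2-a}\log M=C\big(Mw^d\Delta_1(M,w)\big)^2\log M .$$
In both cases $\mathbb P(\Xi'>\tau)\le CM^{-\eta/2}$. Outside an event of probability $CM^{-\eta/2}$, the right side of (A7) is therefore at most
$$C\sqrt{Mw^d\log M}+\tau(\log M)^C .$$
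There are $O(\log M)$ values of $w$, and $M$ runs through powers of 2, so the Borel–Cantelli lemma applies. This proves (ii) with $2\eta$ in place of $\eta$, which suffices. ∎

**Proof of Theorem 3.3.** Let $r$ be the expression in braces in the assertion. Since $\hat m_{n,h}$ and $m$ are bounded, we may suppose that $r$ is below a small fixed constant. In case (ii) this ensures $\Delta(N_n,h)\le1$. In case (i), note that $\log n/\sqrt n\le C(\log n/n)^{2/(d+4)}\le Cr$.

Apply Theorem 3.2 with $\varphi=1$, bandwidth $2h$, and a $C^\infty$ kernel that is positive on $[-1/2,1/2]^d$. With (2), it gives $\nu_{N_n}(x,h)\le Cnh^d$. Theorems 3.1 and 3.2, followed by Taylor's formula under (K2) and (D1), now give
$$\Big|\frac{c_n\hat S_n(1)}{N_nh^d}-v(x)\Big|+\Big|\frac{c_n\hat S_n(\mathrm{id})}{N_nh^d}-\psi(x)\Big|\le Cr$$
uniformly on $D$. As $\inf_Dv>0$, taking the ratio proves the theorem.

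In the setting of Remark 3.3, apply Theorem 3.2 directly to the observed sequence, with $\varphi(y)=1$, $1/G(y)$ and $y/G(y)$. The first choice bounds the window counts. For the other two, the expectations are the smoothed $v$ and $\psi$ times a common factor. Lemma A.5 still holds, with its first paragraph applied to the observed responses, and it replaces $G$ by $G_n$ as before. ∎

**Proof of Theorem 4.1.** Choose $(n_k)$ so that $\varepsilon_{n_k}\le k^{-3}$, $\Delta(n_k,h_k)\le1$ and $\ell_k\ge2$, and so that the further growth requirements below hold. In both models $G_n(Y_i)=1$. Put
$$\Phi_k(x)=\sum_{j\le n_k}K\Big(\frac{x-X_j}{h_k}\Big)(Y_j-m(x)).$$
We will verify the assumptions and show that, for large $k$,
$$\mathbb P\Big\{\sup_D|\Phi_k|\ge ck^{-2}n_kh_k^d\Delta_i(n_k,h_k)\Big\}\ge c.\tag{A8}$$
By Fatou's lemma, these events then occur infinitely often with positive probability. By Theorem 3.2, the denominator of the estimator is almost surely at most $Cn_kh_k^d$ for large $k$. The theorem follows.

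Both models are stationary and bounded. To prove association, we use the fact that nondecreasing functions of independent variables are associated (Esary et al. 1967). It extends to countably many variables by martingale convergence.

*The model of Section 4.1.* Here $b_k\le1$, $\ell_k\le n_k$ and
$$b_k\sqrt{\ell_k/n_k}=k^{-1}\Delta_1(n_k,h_k).$$
Choose $\lambda$ so that $(u,y)\mapsto y\Gamma_j(u)$ is $\frac14$-Lipschitz for $y\in[0,1]$. Then (3) has a unique solution.

Raising $Y_j$ or a coordinate of $\xi_j$ by $s$ raises each coordinate of $W_j$ by an amount in $[s,2s]$. By (3), $X_j$ then moves by at most $3s$, so its first coordinate rises by at least $s/4$. Its other coordinates are those of $W_j$. Since $g\ge0$, $X_j$ is also nondecreasing in each $\zeta_{k,j}$, which is nondecreasing in the $\omega_{k,i}$. The sequence is therefore associated.

The density of $(W_j,Y_j)$ is bounded and equals a constant $c_0>0$ on $[0,1]^{d+1}$. Given $\zeta$, the $Z_j$ are independent. By a change of variables, their densities are
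$$c_0\big(1-y\,\partial_1\Gamma_j(x)\big)\quad\text{on }[0,1]^{d+1},\tag{A9}$$
and they agree with that of $(W_j,Y_j)$ elsewhere. This gives (D2). Since $\mathbb E\zeta_{k,j}=0$, we have $v=c_0$ and $m=1/2$ on $\mathcal U$, which gives (D1).

Only the first coordinate of $\mathbb E(Z_j\mid\zeta)$ is random. By (A9), it equals a constant plus $c\sum_kb_kh_k^{d+1}\zeta_{k,j}$. Thus
$$\rho(s)=c^2\sum_kb_k^2h_k^{2d+2}(1-1/\ell_k)^s\le Cs^{-a}\sum_kb_k^2h_k^{2d+2}\ell_k^a=Cs^{-a}\sum_kk^{-2},$$
and (R2) holds.

Choose $z$ with $\partial_1(K*g)(z)\ne0$, so that $|z|\le2$, and set $x=x_k+h_kz$. By (A9),
$$|\mathbb E(\Phi_k(x)\mid\zeta)|=cb_kh_k^d|\Sigma_k|,\qquad\Sigma_k=\sum_{j\le n_k}\zeta_{k,j}.$$
The products $\zeta_{k,j}\zeta_{k,j+1}$ are i.i.d. signs with mean $1-1/\ell_k$. Expanding the powers gives $\mathbb E\Sigma_k^2\ge cn_k\ell_k$ and $\mathbb E\Sigma_k^4\le24(n_k\ell_k)^2$. By the Paley–Zygmund inequality, $|\Sigma_k|\ge c\sqrt{n_k\ell_k}$ with probability at least $c$.

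Given $\zeta$, $\Phi_k(x)$ is a sum of bounded independent terms with variance at least $cn_kh_k^d\to\infty$. By the Berry–Esseen inequality, for large $k$ it falls on each side of its conditional mean with probability at least $1/3$. This proves (A8) for $i=1$.

*The model of Section 4.2.* Each $Z_j$ is nondecreasing in all the underlying variables, so the sequence is associated. Choose $z_0$ and $\lambda\le1$ such that $K\ge c$ on $\{|z-z_0|\le\lambda\}$. Arrange that $h_k\le1/4$, $\ell_k\le n_k/2$, and $\mathbb EA_j=\sum_k\ell_k/n_k$ is small. As a sum of independent Bernoulli variables, $A_j$ has moments of all orders.

Each coordinate of each vector entering the maximum has df equal to the identity on $[1/4,3/4]$. Given $\omega$, the density of $X_j$ on $\mathcal U$ is therefore $(A_j+1)^d(x_1\cdots x_d)^{A_j}$, and $Y_j$ is independent of $X_j$. These densities and their first two derivatives are bounded on $\mathcal U$, uniformly in $A_j$. So (D1) holds, and $m\le3/4$ on $\mathcal U$ if $\mathbb EA_j$ is small enough.

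To check (D2), condition on $\omega$ and take $j\ne j'$. The $d$ coordinate pairs of $(X_j,X_{j'})$ are independent. Each is one of $(A_j+1)(A_{j'}+1)$ candidate pairs. A candidate pair has density at most $1/(2\lambda h_k)$ if both members come from the same $(k,i)$, and at most 1 otherwise. The conditional density of $(X_j,X_{j'})$ is thus at most
$$C(A_j+1)^d(A_{j'}+1)^d\Big(1+\sum_{(k,i)\text{ active at }j}h_k^{-d}\Big).$$
Forcing one $\omega_{k,i}$ to equal 1 raises $A_j$ and $A_{j'}$ by at most 1. The expectation is therefore at most $C(1+\sum_k\ell_k/(n_kh_k^d))\le C(1+\sum_kk^{-2})$, which gives (D2).

Given that no pair is active at both times $1$ and $1+s$, the vectors $Z_1$ and $Z_{1+s}$ are independent. Hence
$$\rho(s)\le C\sum_{k:\,\ell_k>s}\frac{\ell_k}{n_k}\le Cs^{-a}\sum_k\frac{\ell_k^{a+1}}{n_k}\le Cs^{-a},$$
and (R2) holds.

It remains to prove (A8). Draw $i_0$ uniformly from $\{1,\dots,\lfloor n_k/2\rfloor\}$, independently of everything else, and set $\omega_{k,i_0}$ equal to 1. Call the resulting sum $\Phi_k'$. The law of the modified array has density
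$$\frac{n_k}{\lfloor n_k/2\rfloor}\sum_{i=1}^{\lfloor n_k/2\rfloor}\omega_{k,i}$$
with respect to the original law. This density has second moment at most 4.

Put $x=W_{k,i_0}+h_kz_0$. Only the $\ell_k$ times $j\in(i_0,i_0+\ell_k]$ are affected. Call such a time good if $W_{k,i_0}\in[2/5,3/5]^d$, $\xi_j\in[0,1/4]^d$, and $A_j=0$ before the modification. Each time is good with probability at least $c$. So, with probability at least $c/2$, at least $c\ell_k/2$ times are good.

On that event $\omega_{k,i_0}$ was originally 0, and $x\in D$ for large $k$. Every affected term of $\Phi_k'(x)$ is nonnegative, because its response is at least 1. At a good time the new covariate is $W_{k,i_0}+h_kV_{k,i_0,j}$, so the term is bounded below by a positive constant.

When $\omega_{k,i_0}=0$, the original process does not involve $W_{k,i_0}$. The expected number of affected terms of $\Phi_k(x)$ that are nonzero is then at most $(4h_k)^d\ell_k=o(\ell_k)$. It follows that $\sup_D|\Phi_k'-\Phi_k|\ge2c'\ell_k$ with probability at least $c'$, for some $c'>0$.

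Let $\pi_k=\mathbb P(\sup_D|\Phi_k|\ge c'\ell_k)$. By the Cauchy–Schwarz inequality, the corresponding probability for $\Phi_k'$ is at most $2\sqrt{\pi_k}$. Thus $\pi_k+2\sqrt{\pi_k}\ge c'$. Since $\ell_k\ge\frac12k^{-2}n_kh_k^d\Delta_2(n_k,h_k)$, this is (A8) for $i=2$. ∎

**Proof of Corollary 4.1.** For $a>1$ and the stated bandwidth, $\Delta(n,h_n)=n^{-e(a)+o(1)}$, where
$$e(a)=\min\Big\{\frac12-\frac{d+1}{a(d+4)},\ \frac a{a+1}-\frac d{d+4}\Big\}.$$
This function is continuous and strictly increasing, and $e(a_d)=2/(d+4)$. For $a>a_d$, apply Theorem 3.3(ii) with small $\eta$. For $a<a_d$, choose $a'\in(a\vee1,a_d)$ with $e(a')>0$. Apply Theorem 4.1 with exponent $a'$ and $\varepsilon_n=1/\log n$ to the term that realises the minimum. The resulting model also satisfies (R2) with exponent $a$, and $e(a')<2/(d+4)$. ∎
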